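\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Ric}{\operatorname{Ric}}

\title{A Sharp Verification Theorem for Portfolio-Consumption Optimization under Exponential O-U Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the finite-horizon portfolio-consumption problem with $n$ exponential Ornstein-Uhlenbeck stocks, CRRA utility with exponent $\gamma\in(0,1)$, and a discount rate that is quadratic in the log-prices. Admissible portfolios must be $p$-integrable in time and probability, where $p\ge2$. For $p=2$, the verification theorem of Zhong and Song imposes eight eigenvalue inequalities. We replace them by a condition that is necessary and sufficient, the critical horizon included. An optimal admissible policy exists if and only if the usual backward Riccati solution $g$ and a forward Riccati solution $\Lambda_p$ exist on $[0,T]$ and satisfy $\lambda_{\max}(g(t)\Lambda_p(t))<1/(2p)$ there. If the quadratic part of the discount rate is positive semidefinite, this reduces to non-explosion of one Riccati equation, that of an investor with exponent $p/(p+1-\gamma)$. If the quadratic part vanishes, we determine all exponents for which an optimum exists on every horizon, and for two stocks we give an explicit equation for the critical horizon. An example shows that a finite value need not be attained, even when the eight inequalities hold.
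\end{abstract}

\section{Introduction}

Since the work of Merton \cite{Merton}, portfolio-consumption problems have been studied under many models of predictable returns. The exponential Ornstein-Uhlenbeck (O-U) model, used for commodities by Schwartz \cite{Schwartz}, is among the simplest. With Constant Relative Risk Aversion (CRRA) utility, its Hamilton-Jacobi-Bellman (HJB) equation reduces to a Riccati equation and yields a feedback policy. The risk premium is unbounded, however, so it is not automatic that this policy is admissible and optimal.

Benth and Karlsen \cite{BK} gave a verification argument for one stock under restrictions on the parameters. Zhong and Song \cite{ZS} treat $n$ stocks with consumption and state-dependent discounting, and require portfolios to be square integrable in time and probability. Their main result \cite[Theorem 5.5]{ZS} has two conclusions. Under four eigenvalue inequalities the candidate solution is the value function, and under four more the feedback policy is admissible and optimal.

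The first conclusion is well understood if portfolios need only be integrable along almost every path. In that class the martingale method \cite{KLS,CH} identifies the optimum whenever the dual expectation is finite; see also Wachter \cite{Wachter} and Honda and Kamimura \cite{HK} for Gaussian risk premia. Kim and Omberg \cite{KO} observed that the value can explode, and Angoshtari \cite{Ang} found the critical risk aversion and horizon for a model driven by one spread. In several dimensions, Gabih, Kondakji and Wunderlich \cite{GKW} give sufficient conditions for a finite value. Boguslavskaya, Boguslavsky and Muravey \cite{BBM} derive Riccati equations for the value and for moments of terminal wealth. They solve the value equation for uncorrelated assets, for equal speeds, and for one mean-reverting asset hedged with Brownian motions. The closest work on exact integrability is that of Kozhevnikov \cite{Koz}, who determines when expected optimal wealth is finite, at the critical time as well, for one spread and a negative exponent. We know of no exact criterion for the second conclusion of \cite{ZS}, that is, for integrability of the optimal \emph{portfolio}.

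This paper gives such a criterion for every $n$, every $\gamma\in(0,1)$, every quadratic discount rate and every integrability exponent $p\ge2$. Let $g$ be the Riccati solution of \cite{ZS}, and let $\Lambda_p$ solve the forward equation \eqref{Lam} below. Theorem \ref{main} states that an optimal admissible policy exists if and only if both functions exist on $[0,T]$ and
\[
\lambda_{\max}\big(g(t)\Lambda_p(t)\big)<\frac1{2p},\qquad 0\le t\le T .
\]
The form of this condition is familiar from risk-sensitive and $H^\infty$ control \cite{Whittle,DGKF}. The main difficulty is necessity in the case of equality. The portfolio is then a sum of vector-valued terms that might cancel, and its leading term may vanish in the critical direction. We show that it nevertheless fails to be integrable. We then compute the resulting critical horizon under sign conditions on the discount rate. For the oil-price data of \cite{ZS}, the feedback policy is optimal for every $T$ and every $\gamma\le0.999$, whereas the inequalities of \cite{ZS} fail once $T\ge1.1$. We also show that those inequalities do not imply admissibility in general, so our theorem corrects the earlier one as well as extending it.

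Section \ref{s2} sets up the model, and Section \ref{s3} introduces the backward and forward equations. Section \ref{s4} collects the properties of these equations that we need. The verification theorem is proved in Section \ref{s5}. Section \ref{s6} contains explicit criteria and examples, and Section \ref{s7} concludes.

\section{Problem formulation}\label{s2}

We use the model of \cite{ZS}, without its sign restriction on the entries of the volatility matrix. The symbol $\|\cdot\|$ denotes the Euclidean or Frobenius norm, and $\preceq$ is the order of symmetric matrices. The letter $c$ denotes a positive constant that may change between occurrences.

\subsection{Constraint Equations}

\begin{assumption}\label{ass}
A filtered probability space satisfying the usual conditions carries an $n$-dimensional Brownian motion $B$. The bond earns a constant rate $r$. The vector $S$ of log-prices of the stocks satisfies
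\begin{equation}\label{S}
\mathrm dS(t)=A(w-S(t))\dd t+\sigma\dd B_t,\qquad S(0)=S_0\in\R^n,
\end{equation}
where $A=\operatorname{diag}(\alpha)$, all $\alpha_i>0$, and $\sigma$ is invertible. The vector of excess returns is $b(S)=A(\mu-S)-r\mathbf 1$.
\end{assumption}

It\^o's formula gives $w_i=\mu_i-\|\sigma_i\|^2/(2\alpha_i)$, where $\sigma_i$ is the $i$th row of $\sigma$, but our proofs hold for any $w$. We write
\[
Q=\sigma\sigma^\top,\qquad \Gamma=AQ^{-1}A,\qquad \theta(S)=\sigma^{-1}b(S),\qquad |y|_Q^2=y^\top Q^{-1}y .
\]
A policy is a progressively measurable pair $(\pi,C)$ with $\int_0^T(\|\pi\|^2+C)\dd t<\infty$ almost surely. Here $\pi$ is the vector of amounts held in the stocks and $C\ge0$ is the consumption rate. Wealth satisfies
\begin{equation}\label{X}
\mathrm dX=\big(rX+\pi^\top b(S)-C\big)\dd t+\pi^\top\sigma\dd B_t,\qquad X(0)=x>0 .
\end{equation}

\subsection{Optimization Objective}

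Fix $T\in(0,\infty)$ and $\gamma\in(0,1)$, and put $\kappa=1/(1-\gamma)$. For $\rho_0\in\R$, $\rho\in\R^n$ and a symmetric matrix $\varrho$, let
\[
\delta(S)=\rho_0+\rho^\top S+S^\top\varrho S,\qquad
\psi(t)=\exp\Big\{-\kappa\int_0^t\delta(S(u))\dd u\Big\}.
\]
The investor maximizes
\[
J(\pi,C)=\frac1\gamma\,\E\Big[\int_0^T\psi(t)^{1-\gamma}C(t)^\gamma\dd t+\psi(T)^{1-\gamma}X(T)^\gamma\Big].
\]

\begin{definition}\label{adm}
Let $p\ge2$. A policy belongs to $\mathcal A^p_x$ if
\[
\text{(a) }\E\int_0^TC\dd t<\infty,\qquad
\text{(b) }\E\int_0^T\|\pi\|^p\dd t<\infty,\qquad
\text{(c) }J(\pi,C)<\infty,\qquad
\text{(d) }X\ge0 .
\]
The value is $V_p=\sup_{\mathcal A^p_x}J$. A policy in $\mathcal A^p_x$ is optimal if it attains $V_p$.
\end{definition}

The class $\mathcal A_x^2$ is that of \cite[Definition 2.5]{ZS}. By time homogeneity, the value from a state $(t,x,S,\psi)$ is $\psi^{1-\gamma}$ times the value for horizon $T-t$. It therefore suffices to start at time zero.

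\section{HJB Equation and Corresponding ODE Systems}\label{s3}

In this section we recall the candidate solution and introduce the forward equation that governs its moments.

\subsection{Backward System and Feedback Policy}

Put $M=-\kappa A$, $m=Aw+\gamma\kappa(A\mu-r\mathbf1)$ and
\[
H(S)=\kappa\big(\gamma r-\delta(S)\big)+\tfrac12\gamma\kappa^2\|\theta(S)\|^2
=S^\top NS+\nu^\top S+\nu_0,\qquad N=\tfrac12\gamma\kappa^2\Gamma-\kappa\varrho .
\]
As in \cite[Section 3]{ZS}, the substitution $v=\gamma^{-1}\psi^{1-\gamma}x^\gamma\varphi(t,S)^{1-\gamma}$ turns the HJB equation into
\begin{equation}\label{pde}
\partial_t\varphi+(MS+m)^\top D_S\varphi+\tfrac12\tr(QD^2_{SS}\varphi)+H\varphi+1=0,\qquad\varphi(T,\cdot)=1 .
\end{equation}
With $\Ric(G)=M^\top G+GM+2GQG+N$, consider the system
\begin{subequations}\label{ode}
\begin{align}
G'&=\Ric(G),&G(0)&=0,\label{G}\\
F'&=(M+2QG)^\top F+2Gm+\nu,&F(0)&=0,\label{F}\\
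F_0'&=m^\top F+\tfrac12F^\top QF+\tr(QG)+\nu_0,&F_0(0)&=0 .\label{F0}
\end{align}
\end{subequations}
Let $T_*=T_*(\gamma,\varrho)\in(0,\infty]$ be the explosion time of $G$. For $T<T_*$ set $(g,f,f_0)(t)=(G,F,F_0)(T-t)$; these are the functions of \cite{ZS}. Direct differentiation shows that \eqref{pde} is solved by
\begin{equation}\label{phi}
\varphi(t,S)=\varphi_1(t,S)+\int_t^T\varphi_1(s,S)\dd s,\qquad
\varphi_1(t,S)=\exp\{S^\top g(t)S+f(t)^\top S+f_0(t)\}.
\end{equation}
The candidate value is $v_0=\gamma^{-1}x^\gamma\varphi(0,S_0)^{1-\gamma}$, and the feedback policy is
\begin{equation}\label{fb}
\pi^*=X^*\Big(\kappa Q^{-1}b(S)+\frac{D_S\varphi}{\varphi}\Big),\qquad C^*=\frac{X^*}{\varphi}.
\end{equation}

Write $\mathcal E$ for the stochastic exponential, and define
\[
Z(t)=e^{-rt}\,\mathcal E\Big(-\int\theta(S)^\top\mathrm dB\Big)_t,\qquad \Xi=\psi Z^{-\kappa}.
\]
Then $\mathrm d\Xi/\Xi=[\kappa(r-\delta)+\frac12\kappa(\kappa+1)\|\theta\|^2]\dd t+\kappa\theta^\top\mathrm dB$. By It\^o's formula and \eqref{pde}, the unique solution of the linear equation \eqref{X}, \eqref{fb} is given by
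\begin{equation}\label{star}
C^*(t)=\frac{x\,\Xi(t)}{\varphi(0,S_0)},\qquad X^*(t)=C^*(t)\varphi(t,S(t)),\qquad\pi^*(t)=C^*(t)\Theta(t,S(t)).
\end{equation}
Here
\begin{equation}\label{Theta}
\Theta(t,S)=\varphi_1(t,S)a(t,S)+\int_t^T\varphi_1(s,S)a(s,S)\dd s,\qquad a(t,S)=K(t)S+d(t),
\end{equation}
with $K=2g-\kappa Q^{-1}A$ and $d=f+\kappa Q^{-1}(A\mu-r\mathbf1)$.

\subsection{Forward Equation}

We use the following form of Novikov's criterion \cite[Corollary 3.5.14]{KS}. The process $\mathcal E(\int u^\top\mathrm dB)$ is a martingale if $\E\exp\{\frac12\int\|u\|^2\mathrm dt\}<\infty$ on each interval of some finite partition. By Jensen's inequality, a fine partition works whenever $u$ is a Gaussian process with bounded mean and covariance.

For $q>0$ let $M_q=-(1+q\kappa)A$, $m_q=Aw+q\kappa(A\mu-r\mathbf1)$ and
\[
H_q=q\kappa(r-\delta)+\tfrac12q\kappa(1+q\kappa)\|\theta\|^2 .
\]
The quadratic coefficient of $H_q$ is $N_q=\frac12q\kappa(1+q\kappa)\Gamma-q\kappa\varrho$. We have
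\[
Z\Xi=\mathcal E\Big(\gamma\kappa\int\theta^\top\mathrm dB\Big)e^{\int H(S)\dd s},\qquad
\Xi^q=\mathcal E\Big(q\kappa\int\theta^\top\mathrm dB\Big)e^{\int H_q(S)\dd s}.
\]
Let $Y$ solve $\mathrm dY=(MY+m)\dd t+\sigma\dd B$ with $Y(0)=S_0$, and define $Y_q$ in the same way from $M_q,m_q$. Girsanov's theorem gives, for Borel $\phi\ge0$,
\begin{equation}\label{gir}
\E[Z(t)\Xi(t)]=\E\,e^{\int_0^tH(Y)\dd s},\qquad
\E[\Xi(t)^q\phi(S(t))]=\E\Big[e^{\int_0^tH_q(Y_q)\dd s}\phi(Y_q(t))\Big].
\end{equation}
The forward equation of the verification theorem is
\begin{equation}\label{Lam}
\Lambda_p'=Q-(1+p\kappa)(A\Lambda_p+\Lambda_pA)+p\kappa\,\Lambda_p\big[(1+p\kappa)\Gamma-2\varrho\big]\Lambda_p,\qquad\Lambda_p(0)=0 .
\end{equation}

\begin{remark}\label{shift}
Put $\gamma_q=q/(q+1-\gamma)$, so that $1/(1-\gamma_q)=1+q\kappa$. Then $(M_q,N_q)$ is the pair $(M,N)$ of an investor with exponent $\gamma_q$ and discount matrix $\gamma_q\varrho$.
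\end{remark}

\section{Analysis of the ODE Systems}\label{s4}

In this section $M$, $m$ and the quadratic polynomial $H$ are arbitrary, so that the results apply to both expectations in \eqref{gir}. The material is classical linear-quadratic theory (see, e.g., \cite{Reid}). We include proofs because we need it at the explosion time itself.

Let $\tau$ be the explosion time of \eqref{G}. Let $\mathcal H_t$ be the space of paths $y\in H^1([0,t];\R^n)$ with $y(0)=0$, and put
\[
L(y,\dot y)=\tfrac12|\dot y-My|_Q^2-y^\top Ny,\qquad I_t(y)=\int_0^tL\dd s .
\]
For a symmetric $C^1$ matrix function $E$, completing the square gives
\begin{equation}\label{sq}
L-\frac{\mathrm d}{\mathrm ds}(y^\top Ey)=\tfrac12\big|\dot y-(M+2QE)y\big|_Q^2-y^\top\big(E'+\Ric(E)\big)y .
\end{equation}
Taking $E(s)=G(t-s)$ with $t<\tau$, we obtain for every $H^1$ path
\begin{equation}\label{sq2}
\int_0^tL\dd s=-y(0)^\top G(t)y(0)+\frac12\int_0^t\big|\dot y-(M+2QG(t-s))y\big|_Q^2\dd s .
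\end{equation}

\begin{lemma}\label{jac}
\begin{enumerate}
\item[(a)] If $t<\tau$, then $I_t>0$ on $\mathcal H_t\setminus\{0\}$.
\item[(b)] If $\tau<\infty$, there is a smooth $y\in\mathcal H_\tau$ with $I_\tau(y)=0$, $\dot y(0)\ne0$, and $\dot y(s)=(M+2QG(\tau-s))y(s)$ for $0<s\le\tau$.
\item[(c)] If $t>\tau$, then $I_t$ takes a negative value on $\mathcal H_t$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows from \eqref{sq2}. For (b), solve
\[
U_1'=-MU_1-2QU_2,\qquad U_2'=NU_1+M^\top U_2,\qquad U_1(0)=I,\quad U_2(0)=0 .
\]
Until $U_1$ becomes singular, we have $G=U_2U_1^{-1}$ and $U_1'=-(M+2QG)U_1$. Hence $\tau$ is the first zero of $\det U_1$. Take $\xi\neq0$ with $U_1(\tau)\xi=0$, and put $y(s)=U_1(\tau-s)\xi$ and $\eta(s)=U_2(\tau-s)\xi$. Then
\[
\dot y=My+2Q\eta,\qquad\dot\eta=-Ny-M^\top\eta,\qquad(y^\top\eta)'=L .
\]
Since $y(0)=\eta(\tau)=0$, we get $I_\tau(y)=0$. Since $y(\tau)=\xi\ne0$, we have $\eta(0)\ne0$, and so $\dot y(0)\ne0$. Finally $\eta(s)=G(\tau-s)y(s)$ for $s>0$.

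For (c), put $\tilde y(s)=y((s-t+\tau)^+)$, so that $I_t(\tilde y)=0$. If $I_t\ge0$ on $\mathcal H_t$, then $\tilde y$ is a minimizer. The Euler-Lagrange equation then makes $\dot{\tilde y}-M\tilde y$ continuous. But this function jumps at $s=t-\tau$.
\end{proof}

\begin{lemma}\label{fk}
\begin{enumerate}
\item[(a)] Let $t<\tau$ and $\xi\in\R^n$, and solve \eqref{F}--\eqref{F0} with $F(0)=\xi$ instead of $0$. Then
\[
\E\exp\Big\{\int_0^tH(Y)\dd s+\xi^\top Y(t)\Big\}=\exp\{S_0^\top G(t)S_0+F(t)^\top S_0+F_0(t)\}.
\]
\item[(b)] Let $t>0$, and let $h$ be a quadratic polynomial with quadratic coefficient $E$. If some nonzero $y\in\mathcal H_t$ satisfies $I_t(y)\le y(t)^\top Ey(t)$, then $\E\exp\{\int_0^tH(Y)\dd s+h(Y(t))\}=\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By It\^o's formula, the process
\[
s\mapsto\exp\Big\{\int_0^sH(Y)\dd u+Y(s)^\top G(t-s)Y(s)+F(t-s)^\top Y(s)+F_0(t-s)\Big\}
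\]
is a constant times the stochastic exponential of $\int(2G(t-s)Y+F(t-s))^\top\sigma\dd B$. The integrand is Gaussian, so the process is a martingale.

(b) Let $u=\sigma^{-1}(\dot y-My)$, and scale $y$ so that $\int_0^t\|u\|^2\mathrm ds=1$. The variable $\zeta=\int_0^tu^\top\mathrm dB$ is standard normal and independent of the process $B-\zeta\int_0^\cdot u\dd s$. It is therefore independent of $Y-\zeta y$. Given $Y-\zeta y$, the exponent is a quadratic polynomial in $\zeta$ with leading coefficient
\[
\tfrac12-I_t(y)+y(t)^\top Ey(t)\ge\tfrac12 .
\]
Thus the conditional expectation is infinite.
\end{proof}

\begin{lemma}\label{fwd}
The solution of $\Lambda'=Q+M\Lambda+\Lambda M^\top+2\Lambda N\Lambda$, $\Lambda(0)=0$, has explosion time $\tau$, and $\Lambda'\succ0$. Put $W=\Lambda^{-1}$ on $(0,\tau)$. Then $W'=-2\Ric(W/2)$, and the following hold.
\begin{enumerate}
\item[(a)] For $0<t<\tau$, the measure $\E[e^{\int_0^tH(Y)\dd s};\,Y(t)\in\cdot\,]$ is a multiple of a normal law with covariance $\Lambda(t)$. Its mass and mean are continuous on $[0,\tau)$. Its density is
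\[
\Psi(t,S)=\exp\{-\tfrac12S^\top W(t)S+\ell(t)^\top S+\ell_0(t)\},
\]
where $\ell$ and $\ell_0$ are smooth.
\item[(b)] For $0<t<\tau$, $\ \min\{I_t(y):y\in\mathcal H_t,\ y(t)=z\}=\frac12z^\top W(t)z$.
\item[(c)] If $\tau<\infty$, then $W,\ell,\ell_0$ extend smoothly to $(0,\tau]$. The matrix $W(\tau)$ is positive semidefinite and singular, and $W'(\tau)\prec0$.
\end{enumerate}
\end{lemma}

\begin{proof}
The matrix $\Phi=(U_1^{-1})^\top$ solves $\Phi'=(M+2QG)^\top\Phi$ with $\Phi(0)=I$. Define $\Lambda(t)=\int_0^t\Phi^\top Q\Phi\dd s$ for $t<\tau$; we show below that it solves the stated equation. In Lemma \ref{fk}(a), $F(t)$ depends on $\xi$ through the term $\Phi(t)\xi$. The logarithm of the Laplace transform is therefore quadratic in $\xi$, with quadratic part $\frac12\xi^\top\Lambda(t)\xi$ and smooth coefficients. This proves (a).

For $y\in\mathcal H_t$ put $u=\sigma^{-1}(\dot y-(M+2QG(t-s))y)$. Then $y(t)=\int_0^t\Phi(t-s)^\top\sigma u(s)\dd s$, and $I_t(y)=\frac12\int_0^t\|u\|^2\mathrm ds$ by \eqref{sq2}. Least squares gives (b).

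Let $D(s)=\exp\int_0^sH(Y)\dd u$. For $t<\tau$ we have $\sup_{s\le t}D(s)\le1+\int_0^t|H(Y)|D\dd s$, which is integrable by (a). So we may take expectations in It\^o's formula for $D\phi(Y)$ with $\phi\in C_c^\infty$. This gives
\[
\partial_t\Psi=\tfrac12\tr(QD^2_{SS}\Psi)-\operatorname{div}\big((MS+m)\Psi\big)+H\Psi .
\]
Comparing coefficients, we find
\begin{align*}
W'&=-2\Ric(W/2),\\
\ell'&=-(M+QW)^\top\ell+Wm+\nu,\\
\ell_0'&=\tfrac12\ell^\top Q\ell-m^\top\ell-\tr(M+\tfrac12QW)+\nu_0 .
\end{align*}
The first equation is the stated equation for $\Lambda$.

Suppose $\tau<\infty$. Then $\Lambda'=U_1^{-1}Q(U_1^{-1})^\top$ is unbounded near $\tau$, and the equation for $\Lambda$ shows that $\Lambda$ is unbounded too. So $\Lambda$ explodes at $\tau$, and $W$ decreases to a singular limit $W(\tau)\succeq0$. The three equations above then extend $W,\ell,\ell_0$ smoothly to $\tau$. Finally,
\[
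W''=-(M+QW)^\top W'-W'(M+QW),
\]
so $W'(\tau)$ is congruent to $W'(t)\prec0$ for $0<t<\tau$.
\end{proof}

\section{Verification theorem}\label{s5}

We return to the coefficients of Section \ref{s3}. The symbols $L$ and $I_t$ now refer to $(M,N)$, and $L^q$ and $I^q_t$ refer to $(M_q,N_q)$. Expanding the squares gives
\begin{equation}\label{Ls}
L=\frac\kappa2\Big[|\dot y+Ay|_Q^2-\gamma|\dot y|_Q^2+2y^\top\varrho y\Big],\qquad
\gamma_qL^q=\frac{q\kappa}2\Big[|\dot y+Ay|_Q^2-\gamma_q|\dot y|_Q^2+2\gamma_qy^\top\varrho y\Big].
\end{equation}
By Lemma \ref{fwd} and Remark \ref{shift}, the solution $\Lambda_p$ of \eqref{Lam} is increasing and explodes at
\[
\tau_p=T_*(\gamma_p,\gamma_p\varrho).
\]
From now on $W,\ell,\ell_0,\Psi$ are the functions of Lemma \ref{fwd} for $(M_p,m_p,H_p)$.

The first lemma is the standard duality argument of \cite{KLS,CH}, followed by a truncation into $\mathcal A^p_x$. It shows that no eigenvalue inequality is needed to identify the value.

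\begin{lemma}\label{value}
If $T<T_*$, then $V_p=v_0=J(\pi^*,C^*)$. In that case $(\pi^*,C^*)$ is, up to $\mathrm dt\otimes\mathrm d\mathbb P$-null sets, the only policy with $X\ge0$ and $J=v_0$. If $T\ge T_*$, then $V_p=\infty$.
\end{lemma}

\begin{proof}
Let $\mathfrak m$ be Lebesgue measure on $[0,T)$ plus a unit mass at $T$. Put $\bar C=C$ on $[0,T)$ and $\bar C(T)=X(T)$. If $X\ge0$, then $ZX+\int ZC\dd s$ is a nonnegative local martingale, so $\E\int Z\bar C\dd\mathfrak m\le x$.

Let $T<T_*$. By \eqref{gir} and Lemma \ref{fk}(a), $\E\int Z\Xi\dd\mathfrak m=\varphi(0,S_0)$. H\"older's inequality gives
\[
\gamma J=\E\int(Z\bar C)^\gamma(Z\Xi)^{1-\gamma}\dd\mathfrak m\le x^\gamma\varphi(0,S_0)^{1-\gamma}.
\]
Equality holds exactly when $\bar C=x\Xi/\varphi(0,S_0)$ almost everywhere, which is true of $(\pi^*,C^*)$ by \eqref{star}. In the case of equality, $ZX+\int ZC\dd s$ is a martingale with a prescribed terminal value. Hence $X=X^*$, and comparison of martingale parts gives $\pi=\pi^*$.

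We next show, for any $T$, that $V_p\ge J(\pi,C)$ for every continuous policy with $X\ge0$. For large $j$, let $\vartheta_j$ be the first time that $\|S\|+\|\pi\|+C+X$ reaches $j$, with $\vartheta_j=\infty$ if this does not happen by time $T$. Follow $(\pi,C)$ until $\vartheta_j$. Afterwards hold no stocks, consume at rate $X(\vartheta_j)e^{r(t-\vartheta_j)}/\varepsilon_j$ for a time $\varepsilon_j$, and then stop consuming. This policy is bounded. Its wealth is bounded, nonnegative, and zero after $\vartheta_j+\varepsilon_j$. By Lemma \ref{fk}(a) with $H=c(1+\|S\|^2)$, we can choose $\varepsilon_j$ so that
\[
\sup_{\|S_0\|\le j}\E\exp\int_0^{\varepsilon_j}|\delta(S)|\dd s<\infty .
\]
The strong Markov property then gives (c) of Definition \ref{adm}, so the truncated policy lies in $\mathcal A^p_x$. Utility is nonnegative and $\mathbb P(\vartheta_j>T)\to1$, so monotone convergence proves the claim. In particular $V_p=v_0$ when $T<T_*$.

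Finally let $T\ge T_*$. Consider the set of $\varepsilon\ge0$ with $T<T_*(\gamma,\varrho+\varepsilon I)$. It contains all large $\varepsilon$, by \eqref{Ls} and Lemma \ref{jac}(c). It is open by continuous dependence in \eqref{G}, and it does not contain $0$. So it does not contain its infimum $\varepsilon_0$. Let $\Xi_\varepsilon$ be the process $\Xi$ for $\varrho+\varepsilon I$. Monotone convergence, Lemma \ref{jac} and Lemma \ref{fk}(b) give
\[
\E[Z(T)\Xi_\varepsilon(T)]\uparrow\E[Z(T)\Xi_{\varepsilon_0}(T)]=\infty
\]
as $\varepsilon\downarrow\varepsilon_0$ within the set. Increasing $\varrho$ decreases $\psi$. Hence the feedback policy for $\varrho+\varepsilon I$ earns at least $\gamma^{-1}x^\gamma\E[Z(T)\Xi_\varepsilon(T)]^{1-\gamma}$ in the original problem. The previous paragraph now gives $V_p=\infty$.
\end{proof}

When $T<T_*$ and $T\le\tau_p$, we define
\[
P(t)=W(t)-2p\,g(t),\qquad0<t\le T,
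\]
using Lemma \ref{fwd}(c) if $T=\tau_p$. The next lemma treats the critical case.

\begin{lemma}\label{crit}
Suppose $T<T_*$ and $T\le\tau_p$. If $P\succeq0$ on $(0,T]$ and $P(t_0)$ is singular for some $t_0\in(0,T]$, then $\E\int_0^T\|\pi^*\|^p\dd t=\infty$.
\end{lemma}

\begin{proof}
By \eqref{star}, \eqref{gir} and Lemma \ref{fwd}(a), it suffices to prove
\begin{equation}\label{goal}
\int_0^T\!\!\int_{\R^n}\Psi(t,S)\|\Theta(t,S)\|^p\dd S\dd t=\infty .
\end{equation}
On $[t_0/2,T]$ the functions $W,\ell,\ell_0,g,f,f_0$ are smooth, and $W'\preceq-c_1I$ for some $c_1>0$. With $\beta=\ell+pf$ we have
\begin{equation}\label{weight}
\Psi(t,S)\varphi_1(t,S)^p=\exp\{-\tfrac12S^\top P(t)S+\beta(t)^\top S+\ell_0(t)+pf_0(t)\}.
\end{equation}
Choose a unit vector $z\in\ker P(t_0)$, with its sign such that $\beta(t_0)^\top z\ge0$. We integrate over a set
\[
\mathcal D=\big\{(t,S):\ S=Rz+\xi,\ \ R\ge R_0,\ \ \xi\perp z,\ \ \|\xi\|\le1,\ \ t\in\mathcal J_R\big\},
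\]
where $R_0$ is large and the interval $\mathcal J_R\subset(t_0/2,t_0)$ is chosen as follows.

\emph{Case 1: $K(t_0)z\ne0$.} Take $\mathcal J_R=(t_0-R^{-2},t_0)$. On $\mathcal D$ we have $a(t,S)=RK(t_0)z+O(1)$, so $\|a(t,S)\|\ge R/c$. Moreover $R^2z^\top P(t)z=O(R^2(t_0-t))=O(1)$.

\emph{Case 2: $K(t_0)z=0$.} Since $K(T)=-\kappa Q^{-1}A$ is invertible, $t_0<T$. So the nonnegative function $z^\top P(t)z$ has an interior zero at $t_0$, and $z^\top P'(t_0)z=0$. It follows that
\[
z^\top K'(t_0)z=2z^\top g'(t_0)z=p^{-1}z^\top W'(t_0)z<0 .
\]
In particular $K'(t_0)z\neq0$. Choose $c_0$ with $c_0\|K'(t_0)z\|\ge2+\sup_{[0,T]}(\|K\|+\|d\|)$, and take
\[
\mathcal J_R=\big(t_0-(c_0+1)/R,\ t_0-c_0/R\big).
\]
On $\mathcal D$ we have
\[
a(t,S)=-R(t_0-t)K'(t_0)z+K(t)\xi+d(t)+O(1/R),
\]
so $\|a(t,S)\|\ge1$. Moreover $R^2z^\top P(t)z=O(R^2(t_0-t)^2)=O(1)$.

In both cases $R(t_0-t)$ is bounded on $\mathcal D$. Thus $RP(t)z=O(1)$ and $\beta(t)^\top S=R\beta(t_0)^\top z+O(1)$. Together with \eqref{weight}, this gives
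\begin{equation}\label{onD}
S^\top P(t)S\le c,\qquad\Psi(t,S)\varphi_1(t,S)^p\ge1/c\qquad\text{on }\mathcal D .
\end{equation}

It remains to show that the integral in \eqref{Theta} cannot cancel the first term. For $t_0/2\le t\le s\le T$, the hypothesis $P(s)\succeq0$ yields
\[
2p\big(g(s)-g(t)\big)=W(s)-W(t)+P(t)-P(s)\preceq P(t)-c_1(s-t)I .
\]
The functions $f$ and $f_0$ are Lipschitz. Using \eqref{onD} and enlarging $R_0$, we obtain on $\mathcal D$
\[
\frac{\varphi_1(s,S)}{\varphi_1(t,S)}\le\exp\Big\{c-(s-t)\Big(\frac{c_1}{2p}\|S\|^2-c\|S\|-c\Big)\Big\}\le c\exp\Big\{-\frac{c_1}{4p}(s-t)R^2\Big\}.
\]
Since $\|a(s,S)\|\le cR$, the integral in \eqref{Theta} has norm at most $c\varphi_1(t,S)/R$. Hence $\|\Theta\|\ge\frac12\varphi_1\|a\|$ on $\mathcal D$ when $R_0$ is large. By \eqref{onD}, the left side of \eqref{goal} is at least $c^{-1}\iint_{\mathcal D}\|a\|^p\dd S\dd t$. This is bounded below by a positive multiple of $\int_{R_0}^\infty R^{p-2}\dd R$ in Case 1, and of $\int_{R_0}^\infty R^{-1}\dd R$ in Case 2. Both integrals diverge.
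\end{proof}

\begin{theorem}[Verification]\label{main}
Under Assumption \ref{ass}, let $\gamma\in(0,1)$, $p\ge2$, $T>0$, $x>0$, and let $\varrho$ be any symmetric matrix. The following statements are equivalent.
\begin{enumerate}
\item[(i)] An optimal policy exists in $\mathcal A_x^p$.
\item[(ii)] The function $g$ exists on $[0,T]$, and the feedback policy \eqref{fb} belongs to $\mathcal A^p_x$.
\item[(iii)] The functions $g$ and $\Lambda_p$ exist on $[0,T]$, and
\begin{equation}\label{cond}
\lambda_{\max}\big(g(t)\Lambda_p(t)\big)<\frac1{2p}\qquad\text{for all }t\in[0,T].
\end{equation}
\end{enumerate}
When they hold, $V_p=v_0$, the feedback policy is the unique optimal policy, and
\begin{equation}\label{mom}
\sup_{0\le t\le T}\E\big[\|\pi^*(t)\|^p+C^*(t)^p+X^*(t)^p\big]<\infty .
\end{equation}
\end{theorem}

\begin{proof}
An optimal policy has finite $J$, so (i) forces $V_p<\infty$. Lemma \ref{value} therefore gives the equivalence of (i) and (ii), the identity $V_p=v_0$, and uniqueness.

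\emph{(iii) implies (ii).} By compactness there is $\lambda\in(0,1/(2p))$ with $\lambda_{\max}(g(s)\Lambda_p(s))\le\lambda$ on $[0,T]$. Since $W$ is decreasing,
\begin{equation}\label{mono}
g(s)\preceq\lambda W(s)\preceq\lambda W(t),\qquad0<t\le s\le T .
\end{equation}
By Lemma \ref{fwd}(a), $\Psi(t,\cdot)$ is a bounded multiple of the density of $\eta(t)+\Lambda_p(t)^{1/2}\zeta$, where $\eta$ is bounded and $\zeta$ is standard normal. Thus \eqref{gir} and \eqref{mono} give
\[
\E\Big[\Big(\Xi(t)\varphi_1(s,S(t))\big(1+\|S(t)\|\big)\Big)^p\Big]
\le c\,\E\Big[(1+\|\zeta\|)^pe^{p\lambda\|\zeta\|^2+c\|\zeta\|}\Big],
\]
uniformly in $0<t\le s\le T$. The right side is finite because $p\lambda<1/2$. Now \eqref{mom} follows from \eqref{phi}, \eqref{star}, \eqref{Theta} and Minkowski's inequality; for $C^*$ take $s=T$. This proves (a) and (b) of Definition \ref{adm}. Condition (c) follows from Lemma \ref{value}, and (d) from \eqref{star}.

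\emph{(ii) implies (iii).} From \eqref{X},
\[
0\le e^{-rt}X^*(t)\le x+c\int_0^T\|\pi^*\|\,\|b(S)\|\dd s+\Big|\int_0^te^{-rs}\pi^{*\top}\sigma\dd B_s\Big| .
\]
The variable $\sup_{s\le T}\|b(S(s))\|$ has all moments. The H\"older and Burkholder-Davis-Gundy inequalities therefore give $\E X^*(t)^q<\infty$ for all $t\le T$ and $1\le q<p$. We claim that
\begin{equation}\label{nonneg}
I_t^p(y)\ge p\,y(t)^\top g(t)y(t)\qquad\text{for all }t\in(0,T],\ y\in\mathcal H_t .
\end{equation}
If this fails for some $t$ and $y$, then by continuity in $q$ we have $I^q_t(y)<q\,y(t)^\top g(t)y(t)$ for some $q\in(1,p)$. Since $X^*(t)\ge c^{-1}\Xi(t)\varphi_1(t,S(t))$, formula \eqref{gir} and Lemma \ref{fk}(b) give $\E X^*(t)^q=\infty$, a contradiction.

Take $t=T$ in \eqref{nonneg}. Since $g(T)=0$, Lemma \ref{jac}(c) gives $T\le\tau_p$. Lemma \ref{fwd}(b) and \eqref{nonneg} then give $P\succeq0$ on $(0,T)$, and hence on $(0,T]$. By Lemma \ref{crit}, $P\succ0$ on $(0,T]$. In particular $W(T)=P(T)$ is nonsingular, so $T<\tau_p$ by Lemma \ref{fwd}(c). Finally, $P(t)\succ0$ is equivalent to the inequality in \eqref{cond} for $t>0$, and that inequality is trivial at $t=0$.
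\end{proof}

\begin{corollary}\label{hor}
There is $T_p\in(0,\infty]$, depending only on $A,Q,\gamma,\varrho,p$, such that an optimal policy exists in $\mathcal A^p_x$ if and only if $T<T_p$. Moreover:
\begin{enumerate}
\item[(a)] If $T_*<\infty$, then $T_p<T_*$. For $T_p\le T<T_*$ the value is finite and is not attained.
\item[(b)] If $\varrho\succeq0$, then $T_p=T_*(\gamma_p,\gamma_p\varrho)$, where $\gamma_p=p/(p+1-\gamma)$.
\end{enumerate}
\end{corollary}

\begin{proof}
Condition (iii) says that $T<\min(T_*,\tau_p)$ and $2pG(T-t)\prec W(t)$ for $0<t\le T$. In the form \eqref{cond} it is an open condition on $T$, and it holds for small $T$. If it holds for $T$ and $T'<T$, then
\[
2pG(T'-t)\prec W(t+T-T')\preceq W(t),\qquad0<t\le T',
\]
so it holds for $T'$. This defines $T_p$.

(a) Let $y$ be the path of Lemma \ref{jac}(b), and put $u=\dot y(0)\neq0$. As $t\downarrow0$,
\[
y(t)=tu+O(t^2),\qquad2QG(T_*-t)y(t)=u+O(t),\qquad\Lambda_p(t)=tQ+O(t^2).
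\]
Hence
\[
y(t)^\top\big[W(t)-2pG(T_*-t)\big]y(t)=(1-p)\,t\,|u|_Q^2+O(t^2),
\]
which is negative for some fixed small $t$. It remains negative when $T_*$ is replaced by a slightly smaller horizon. Thus $T_p<T_*$. The second assertion follows from Lemma \ref{value}.

(b) Clearly $T_p\le\tau_p$. Let $T<\tau_p$. Since $\gamma<\gamma_p<1$ and $\varrho\succeq0$, \eqref{Ls} gives $pL\ge\gamma_pL^p$ pointwise. By Lemma \ref{jac}, $I_T$ is positive definite and $T<T_*$. Fix $t\in(0,T]$ and $z\ne0$. On $[0,t]$ let $y$ be the minimizer of $I^p_t$ with $y(t)=z$, and continue it on $[t,T]$ by $\dot y=(M+2Qg)y$. By Lemma \ref{fwd}(b) and \eqref{sq2},
\[
\tfrac12z^\top P(t)z=I_t^p(y)+p\int_t^TL\dd s\ge(1-\gamma_p)I^p_t(y)+\gamma_pI^p_T(y)>0 .
\]
So \eqref{cond} holds.
\end{proof}

\begin{remark}
The sign condition in (b) cannot be dropped. For $n=1$ and $\sigma=1$, equation \eqref{G} is $G'=2G^2-2\kappa\alpha G+N$, and it explodes exactly when $\alpha^2+2\varrho<0$. If $\alpha^2+2\varrho<0\le\alpha^2+2\gamma_p\varrho$, then $T_p<T_*<\tau_p=\infty$. For $T_p\le T<T_*$ both Riccati solutions exist, and \eqref{cond} alone rules out an optimum.
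\end{remark}

\section{Explicit Criteria and Applications}\label{s6}

In this section we evaluate the criterion of Theorem \ref{main} and compare it with the conditions of \cite{ZS}.

\subsection{Optimality on All Horizons}

Put $\tilde A=\sigma^{-1}A\sigma$ and
\[
\gamma^*=\Big(\sup_{\omega\in\R}\big\|i\omega(i\omega I+\tilde A)^{-1}\big\|_{\rm op}\Big)^{-2}\in(0,1].
\]
The next result combines Corollary \ref{hor} with the dissipativity and frequency-domain arguments of Willems \cite{Willems}.

\begin{theorem}\label{all}
Under Assumption \ref{ass}, let $\gamma\in(0,1)$ and $p\ge2$.
\begin{enumerate}
\item[(a)] If $\varrho\succeq0$, then $T_p=\infty$ if and only if some $E\succeq0$ satisfies
\[
M_p^\top E+EM_p+2EQE+N_p\preceq0 .
\]
\item[(b)] If $\varrho=0$, then
\[
T_*=\infty\iff\gamma\le\gamma^*,\qquad\qquad T_p=\infty\iff\frac p{p+1-\gamma}\le\gamma^* .
\]
Both inequalities remain sufficient when $\varrho\succeq0$.
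\item[(c)] We have $\gamma^*=1$ if and only if $AQ=QA$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) By Corollary \ref{hor}(b), $T_p=\tau_p$. Given such an $E$, identity \eqref{sq} shows that $I^p_t\ge0$ for every $t$, so $\tau_p=\infty$ by Lemma \ref{jac}. Conversely, if $\tau_p=\infty$, then $W$ decreases to a limit $W_\infty\succeq0$. This limit is an equilibrium of the equation for $W$, so $E=W_\infty/2$ gives equality.

(b) By Lemma \ref{jac}, $T_*=\infty$ if and only if $I_t\ge0$ for all $t$. The map $y\mapsto u=\sigma^{-1}(\dot y+Ay)$ is a bijection from $\mathcal H_t$ onto $L^2[0,t]$. Moreover $\sigma^{-1}\dot y=\mathcal Tu$, where $\mathcal T$ is the causal, translation-invariant operator on $L^2(\R)$ with Fourier multiplier $i\omega(i\omega I+\tilde A)^{-1}$. By \eqref{Ls},
\[
2(1-\gamma)I_t(y)=\|u\|^2_{L^2[0,t]}-\gamma\|\mathcal Tu\|_{L^2[0,t]}^2 .
\]
This is nonnegative for all $t$ and $u$ exactly when $\gamma\|\mathcal T\|^2\le1$. For necessity, translate a compactly supported $u$ into $[0,\infty)$ and let $t\to\infty$. Plancherel's theorem gives $\|\mathcal T\|^{-2}=\gamma^*$. The statement on $T_p$ follows from Corollary \ref{hor}(b), and the last statement holds because $L$ increases with $\varrho$.

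(c) For $\gamma\in(0,1]$, the inequality $\gamma\le\gamma^*$ is equivalent to
\begin{equation}\label{freq}
(1-\gamma)\omega^2I+i\omega(\tilde A^\top-\tilde A)+\tilde A^\top\tilde A\succeq0\qquad\text{for all }\omega\in\R .
\end{equation}
At $\gamma=1$ this holds exactly when $\tilde A$ is symmetric, that is, when $AQ=QA$.
\end{proof}

In particular, suppose $\varrho\succeq0$ and the stocks are uncorrelated or share one speed. Then the feedback policy is optimal for all $T$, $\gamma$ and $p$. This includes every one-stock market with $\varrho\ge0$. On the other hand, suppose $\varrho=0$ and two correlated stocks have different speeds. Then $g$ explodes for $\gamma$ near $1$ and large $T$. So the boundedness asserted in \cite[Lemma 3.3]{ZS} requires $T<T_*$.

\subsection{Two Stocks}

Let $n=2$, and let $\chi=Q_{12}/\sqrt{Q_{11}Q_{22}}$ be the correlation. Define
\[
k^2=\frac{\chi^2(\alpha_1-\alpha_2)^2}{1-\chi^2},\qquad
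\mathsf m_\pm=\kappa(\alpha_1\pm\alpha_2)^2-\gamma\kappa^2k^2,
\]
\[
\mathsf c_\pm(t)=\cosh\big(\tfrac t2\sqrt{\mathsf m_\pm}\big),\qquad
\mathsf s_\pm(t)=\frac{\sinh\big(\frac t2\sqrt{\mathsf m_\pm}\big)}{\sqrt{\mathsf m_\pm}} .
\]
These functions are real and are trigonometric when $\mathsf m_\pm<0$. We set $\mathsf s_\pm=t/2$ when $\mathsf m_\pm=0$.

\begin{theorem}\label{two}
If $n=2$ and $\varrho=0$, then
\begin{equation}\label{gstar}
\gamma^*=\Big[1+\frac{\chi^2}{1-\chi^2}\Big(\frac{\alpha_1-\alpha_2}{\alpha_1+\alpha_2}\Big)^2\Big]^{-1}.
\end{equation}
The time $T_*$ is the first positive zero of
\begin{equation}\label{Delta}
\Delta(t)=\big(\mathsf c_+(t)+\kappa(\alpha_1+\alpha_2)\mathsf s_+(t)\big)^2-\frac{\gamma\kappa^2(\alpha_1-\alpha_2)^2}{1-\chi^2}\,\mathsf s_-(t)^2,
\end{equation}
and is infinite if there is none. The horizon $T_p$ is obtained in the same way, with $(\gamma,\kappa)$ replaced by $(\gamma_p,1+p\kappa)$ throughout.
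\end{theorem}

\begin{proof}
Write $\mathsf t=\alpha_1+\alpha_2$, $\mathsf d=\alpha_1\alpha_2$ and $\mathsf J=\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$. We have
\[
\tr(\tilde A^\top\tilde A)=\tr(AQ^{-1}AQ)=\alpha_1^2+\alpha_2^2+k^2 .
\]
Hence $\tilde A-\tilde A^\top=k\mathsf J$ for a suitable sign of $k$. The matrix in \eqref{freq} has positive trace, and its determinant is
\[
\big((1-\gamma)\omega^2-\mathsf d\big)^2+\omega^2\big[(1-\gamma)(\mathsf t^2+k^2)-k^2\big].
\]
For $\gamma<1$ this is nonnegative for all $\omega$ exactly when $\gamma\le\mathsf t^2/(\mathsf t^2+k^2)$. This proves \eqref{gstar}.

Let $\Delta=\det U_1$, whose first zero is $T_*$. We show that it is given by \eqref{Delta}. On $[0,T_*)$ put $E=\kappa\tilde A-2\sigma^\top G\sigma$ and $\mathsf N=\kappa\tilde A^\top\tilde A$. Then
\[
E'=\mathsf N-E^\top E,\qquad E-E^\top=\kappa k\mathsf J,\qquad\Delta'=\Delta\tr E .
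\]
Let $\mathsf E=\Delta E$ and $\Delta_2=\Delta\det E$, and let $\mathsf N^\sharp$ be the adjugate of $\mathsf N$. The Cayley-Hamilton theorem and Jacobi's formula give
\begin{equation}\label{lin}
\mathsf E'=\Delta_2I+\kappa k\mathsf J\mathsf E+\Delta\mathsf N,\qquad\Delta'=\tr\mathsf E,\qquad\Delta_2'=\tr(\mathsf N^\sharp\mathsf E).
\end{equation}
Differentiating the first equation, we obtain
\[
\mathsf E''=\Delta_2'I+\Delta'\mathsf N+\kappa k\mathsf J(\Delta_2I+\Delta\mathsf N)-\kappa^2k^2\mathsf E .
\]
Take traces against $I$ and $\mathsf N^\sharp$. With $\mathsf m=\tr\mathsf N-\kappa^2k^2$, this yields
\[
\Delta'''=\mathsf m\Delta'+2\Delta_2',\qquad\Delta_2'''=\mathsf m\Delta_2'+2\kappa^2\mathsf d^2\Delta' .
\]
Since $\mathsf m\pm2\kappa\mathsf d=\mathsf m_\pm$, the functions $\phi_\pm=\Delta'\pm\Delta_2'/(\kappa\mathsf d)$ satisfy $\phi_\pm''=\mathsf m_\pm\phi_\pm$. From $\Delta(0)=1$, $\mathsf E(0)=\kappa\tilde A$ and \eqref{lin}, we compute
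\[
\Delta'(0)=\kappa\mathsf t,\quad\Delta_2'(0)=\kappa^2\mathsf d\mathsf t,\quad
\Delta''(0)=2\kappa^2\mathsf d+\mathsf m,\quad\Delta_2''(0)=\kappa^3\mathsf d(\mathsf t^2-2\mathsf d)+2\kappa^2\mathsf d^2 .
\]
Therefore
\[
\phi_+(0)=2\kappa\mathsf t,\quad\phi_+'(0)=\mathsf m_++\kappa^2\mathsf t^2,\quad
\phi_-(0)=0,\quad\phi_-'(0)=-\frac{\gamma\kappa^2(\alpha_1-\alpha_2)^2}{1-\chi^2}.
\]
Integrating $2\Delta'=\phi_++\phi_-$ gives
\[
\Delta=1+2\kappa\mathsf t\,\mathsf s_+\mathsf c_++\phi_+'(0)\,\mathsf s_+^2+\phi_-'(0)\,\mathsf s_-^2 .
\]
This is \eqref{Delta}, because $1+\mathsf m_+\mathsf s_+^2=\mathsf c_+^2$. The last assertion is Corollary \ref{hor}(b).
\end{proof}

In the limit $\alpha_2\to0$, formula \eqref{gstar} becomes $1-\chi^2$, which agrees with the threshold in \cite[Section 6.1.3]{BBM}.

\subsection{Comparison with the Earlier Conditions}

Let $\Sigma(t)$ be the covariance of $S(t)$, and put $\Pi(t)=4g(t)Qg(t)+\kappa AQA$. After removing the two that are redundant, the eight inequalities of \cite[Theorem 5.5]{ZS} state that, for $0\le t\le u\le T$,
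\begin{gather}
\lambda_{\max}(g(t)\Sigma(t))<\tfrac\kappa4,\quad-\lambda_{\min}(g(t)\Sigma(t))<\tfrac14,\quad
\lambda_{\max}\big((g(u)-g(t))\Sigma(t)\big)<\tfrac1{16},\label{old1}\\
-\lambda_{\min}(\varrho\Sigma(t))<\tfrac\kappa8,\quad
\lambda_{\max}(\Gamma\Sigma(t))<\min\big\{\tfrac18,\tfrac{(1-\gamma)^2}{\gamma^2}\big\},\quad
\lambda_{\max}(\Pi(t)\Sigma(t))<\tfrac1{256}.\label{old2}
\end{gather}
We show that these inequalities are neither necessary nor sufficient for an optimum in $\mathcal A_x^2$.

\paragraph{The oil-price data.} The application in \cite[Section 6.3]{ZS} has
\[
\alpha=(0.301,\,0.428),\qquad\sigma=\begin{pmatrix}0.334&0.01\\0.01&0.257\end{pmatrix},\qquad\varrho=0.002\,I,
\]
and is checked there for $T=0.25$ and $\gamma=0.5$. Here $\chi^2<0.005$, so \eqref{gstar} gives $1/\gamma^*<1.00016$. For $p=2$, the inequality of Theorem \ref{all}(b) reads $\gamma\le3-2/\gamma^*$. Thus the feedback policy is admissible and optimal for every $T$ and every $\gamma\le0.999$. In contrast,
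\[
\lambda_{\max}(\Gamma\Sigma(t))\ge\frac{\Sigma_{22}(t)}{(\Gamma^{-1})_{22}}=\frac{\alpha_2}2\big(1-e^{-2\alpha_2t}\big)>\frac18\qquad\text{for }t\ge1.1,
\]
so \eqref{old2} fails whenever $T\ge1.1$.

\paragraph{A finite value that is not attained.} Let
\[
\alpha=(1,7),\qquad\sigma=\begin{pmatrix}2&1\\1&2\end{pmatrix},\qquad\varrho=0 .
\]
Then $\chi=4/5$, $k^2=64$ and $\gamma^*=1/2$. For the exponent $2/3$, the first square in \eqref{Delta} is $(\cos(4\sqrt3\,t)+\sqrt3\sin(4\sqrt3\,t))^2$. It vanishes at $t=5\pi/(24\sqrt3)<0.4$, so $T_*(2/3,0)<0.4$. By \eqref{Ls} and Lemma \ref{jac}, $T_*$ is nonincreasing in the exponent. Since $\gamma_2=2/(3-\gamma)>2/3$, we get $T_2<0.4$ for every $\gamma\in(0,1)$. For $\gamma\le1/2$, the value is therefore finite on every horizon, yet it is not attained in $\mathcal A_x^2$ when $T\ge0.4$.

Now take $T=1$. As $\gamma\downarrow0$, we have $N\to0$, so $g\to0$ uniformly on $[0,1]$. Fix $\gamma\le1/2$ small enough that \eqref{old1} holds. Then replace $(A,\sigma,T)$ by $(\varepsilon A,\sqrt\varepsilon\,\sigma,1/\varepsilon)$. The functions $g(t)$ and $\Sigma(t)$ become $g(\varepsilon t)$ and $\Sigma(\varepsilon t)$, so \eqref{old1} is unchanged. The matrices $\Gamma$ and $\Pi$ become $O(\varepsilon)$, so \eqref{old2} holds for small $\varepsilon$. But $T_2$ becomes $T_2/\varepsilon$, which is less than $1/\varepsilon$. All eight inequalities thus hold, while the feedback portfolio is not square integrable and no optimal policy exists.

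This failure occurs for every $x>0$, so the condition on initial wealth in \cite[Theorem 5.5]{ZS} does not affect it. The gap in the proof there is a missing factor $T$ in the exponent when Jensen's inequality is applied to $\exp\int_0^T$.

\section{Conclusions}\label{s7}

For the multi-asset exponential O-U model with $\gamma\in(0,1)$ and a quadratic discount rate, we have determined exactly when an optimal policy with a $p$-integrable portfolio exists, for every $p\ge2$. The answer is one eigenvalue inequality between a backward and a forward Riccati solution. It depends only on the speeds, the covariance matrix, the quadratic part of the discount rate, $\gamma$, $p$ and $T$. Whenever the value explodes in finite time, the optimum is lost strictly earlier, and there is no optimum at the critical horizon itself. For $\varrho\succeq0$ that horizon is the explosion time of a single Riccati equation. For two stocks with $\varrho=0$ it is the first zero of an elementary function.

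\begin{thebibliography}{99}
\bibitem{Ang} B. Angoshtari, On the market-neutrality of optimal pairs-trading strategies, arXiv:1608.08268 (2016).
\bibitem{BK} F. E. Benth and K. H. Karlsen, A note on Merton's portfolio selection problem for the Schwartz mean-reversion model, \emph{Stoch. Anal. Appl.} 23 (2005), 687--704.
\bibitem{BBM} E. Boguslavskaya, M. Boguslavsky and D. Muravey, Trading multiple mean reversion, \emph{Int. J. Theor. Appl. Finance} 25 (2022), 2250006; section numbers refer to arXiv:2009.09816.
\bibitem{CH} J. C. Cox and C.-f. Huang, Optimal consumption and portfolio policies when asset prices follow a diffusion process, \emph{J. Econom. Theory} 49 (1989), 33--83.
\bibitem{DGKF} J. C. Doyle, K. Glover, P. P. Khargonekar and B. A. Francis, State-space solutions to standard $H_2$ and $H_\infty$ control problems, \emph{IEEE Trans. Automat. Control} 34 (1989), 831--847.
\bibitem{GKW} A. Gabih, H. Kondakji and R. Wunderlich, Well posedness of utility maximization problems under partial information in a market with Gaussian drift, arXiv:2205.08614.
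\bibitem{HK} T. Honda and S. Kamimura, On the verification theorem of continuous-time optimal portfolio problems with stochastic market price of risk, \emph{RIMS K\^oky\^uroku} 1443 (2005), 144--150.
\bibitem{KLS} I. Karatzas, J. P. Lehoczky and S. E. Shreve, Optimal portfolio and consumption decisions for a ``small investor'' on a finite horizon, \emph{SIAM J. Control Optim.} 25 (1987), 1557--1586.
\bibitem{KS} I. Karatzas and S. E. Shreve, \emph{Brownian Motion and Stochastic Calculus}, 2nd ed., Springer, 1991.
\bibitem{KO} T. S. Kim and E. Omberg, Dynamic nonmyopic portfolio behavior, \emph{Rev. Financ. Stud.} 9 (1996), 141--161.
\bibitem{Koz} A. Kozhevnikov, Optimal control in pairs trading with negative-power utility, arXiv:2611.26568 (2026).
\bibitem{Merton} R. C. Merton, Optimum consumption and portfolio rules in a continuous-time model, \emph{J. Econom. Theory} 3 (1971), 373--413.
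\bibitem{Reid} W. T. Reid, \emph{Riccati Differential Equations}, Academic Press, 1972.
\bibitem{Schwartz} E. S. Schwartz, The stochastic behavior of commodity prices: implications for valuation and hedging, \emph{J. Finance} 52 (1997), 923--973.
\bibitem{Wachter} J. A. Wachter, Portfolio and consumption decisions under mean-reverting returns: an exact solution for complete markets, \emph{J. Financ. Quant. Anal.} 37 (2002), 63--91.
\bibitem{Whittle} P. Whittle, Risk-sensitive linear/quadratic/Gaussian control, \emph{Adv. Appl. Probab.} 13 (1981), 764--777.
\bibitem{Willems} J. C. Willems, Dissipative dynamical systems, Part II: Linear systems with quadratic supply rates, \emph{Arch. Rational Mech. Anal.} 45 (1972), 352--393.
\bibitem{ZS} Z. Zhong and H. Song, Computational methods and verification theorem for portfolio-consumption optimization under exponential O-U dynamics, arXiv:2508.06491 (2025).
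\end{thebibliography}

\end{document}
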